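# Quadratic Filters Are Depth-Optimal Among Spectral GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph neural networks (GNNs) with continuous filters of the adjacency matrix separate the same graphs as the 1-dimensional Weisfeiler–Leman test (1-WL). This equivalence, due to Vasileiou et al. (2026), concerns linear filters and unrestricted depth. We remove both restrictions. At every depth and for every symmetric graph shift operator, allowing arbitrary nonlinear eigenbasis-invariant layers adds exactly one invariant, the spectrum. We then determine, up to an additive constant, the depth needed to match 1-WL on graphs with $n$ nodes. Quadratic filters of the adjacency matrix need at most $\lceil n/2\rceil$ layers. Conversely, $\lceil n/2\rceil-12$ layers are necessary, for all eigenbasis-invariant layers and all aggregation shift operators. The constant $1/2$ is also approached on connected unlabeled graphs of bounded degree. Message passing needs $(1-o(1))n$ layers, so spectral filtering saves a factor of two in worst-case depth, and filters of degree two already realize this saving.

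## 1 Introduction

A message-passing neural network (MPNN) moves information along one edge per layer. A spectral GNN applies a function of a graph shift operator (GSO), so one layer can reach the whole graph. It is natural to ask what this reach gains.

Vasileiou et al. (2026, Theorem 3) give a qualitative answer. For *aggregation* GSOs, those that an MPNN can apply, they prove that spectral GNNs with continuous linear filters are no more expressive than 1-WL, and that the adjacency matrix attains this bound. They also propose a much larger class of spectral GNNs, whose layers need only be independent of the choice of eigenbasis. Two questions remain. Which graphs does the larger class separate? And how many layers does either class need? Their lower bound simulates an MPNN by filters of degree one, so it does not show whether stronger filters reduce depth. One might expect filters of degree $K$ to divide the depth by $K$. We show that the worst-case gain stops at $K=2$.

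**Present work.** We strengthen the equivalence theorem in three steps.

1. We characterize the separation power of linear and of general eigenbasis-invariant spectral GNNs, at every depth and for every GSO (Section 3.1).
2. We show that $\lceil n/2\rceil$ quadratic layers separate all graphs of order $n$ that any number of continuous-filter layers can separate (Section 3.2).
3. We prove a lower bound of $\lceil n/2\rceil-12$ layers for all eigenbasis-invariant networks and all aggregation GSOs at once, with versions for unlabeled and bounded-degree graphs (Section 3.3). This is the main result.

**Related work.** The correspondence between MPNNs and 1-WL is due to Morris et al. (2019) and Xu et al. (2019). Wang and Zhang (2022) and Geerts and Reutter (2022) bound polynomial-filter networks by 1-WL. Balcilar et al. (2021) observe that access to the largest eigenvalue can break this bound. Lin et al. (2024) introduce nonlinear spectral filters and study their symmetries and approximation properties.

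Krebs and Verbitsky (2015) construct graphs of order $n$ that 1-WL separates only after $(1-o(1))n$ rounds. This bounds the depth of local layers only. The closest result we know for global layers is that of Gai et al. (2025), who answer a question of Arvind et al. (2024) with an $\Omega(n)$ depth bound. They study a different model, which uses entries of eigenprojections as pair features, and they do not determine the leading constant. The refinement we use iterates a colored version of the walk partition of Powers and Sulaiman (1982). It differs from the walk refinement of node pairs (Lichter et al., 2019) and from counting colored walks (Černý, 2025).

Several ingredients of our proofs have precedents. The reflection argument in Lemma 6 is standard in invariant theory; compare Villar et al. (2021). A refinement that runs along a ladder and back occurs in Kiefer and McKay (2020). Our two-sheeted blocks adapt the sign pattern of the toral tessellations of McKee and Smyth (2007), and our cospectral pairs arise from a switching in the style of Godsil and McKay (1982).

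## 2 Background

**Basics.** A *partition space* on a finite set consists of all real vectors that are constant on the cells of some partition. Its dimension is the number of cells, and it is closed under entrywise functions of any number of its vectors. A partition is *equitable* for a matrix if its partition space is invariant under that matrix. The indicator vector of a set $Y$ is $\mathbf 1_Y$. Spectra are multisets.

**Graphs.** Graphs are finite, nonempty, simple and undirected. We write $A$, $D$, $L=D-A$ and $L_{\rm sym}=D^{-1/2}LD^{-1/2}$ for the adjacency, degree, Laplacian and normalized Laplacian matrices, with $0^{-1/2}:=0$. The input $X^{(0)}$ is the one-hot encoding of node labels from a finite alphabet. Unlabeled graphs have a single label. Arbitrary real features cost at most one additional layer (Appendix A).

All networks end with sum pooling. A class of networks *separates* two graphs if some member has different outputs on them.

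### 2.1 Message passing and 1-WL

An MPNN layer has the form $x_u\mapsto\phi\big(x_u,\sum_{v\in N(u)}\kappa(x_v)\big)$.

To compare $G$ and $G'$, 1-WL starts from the partition of $G\sqcup G'$ by labels. In each round, it splits cells according to the number of neighbors in each cell. The process ends at the *stable* partition, the coarsest $A$-equitable partition that refines the labels. A partition of $G\sqcup G'$ is *balanced* if every cell has equally many nodes in both graphs. The test separates the graphs once its partition is unbalanced. MPNNs with $T$ layers separate the same pairs as $T$ rounds of 1-WL (Morris et al., 2019; Xu et al., 2019).

### 2.2 Spectral GNNs

A *GSO* $S$ assigns a real symmetric matrix $S_G$ to each graph $G$, compatibly with isomorphisms. It is an *aggregation GSO of radius $r\ge1$* if one $r$-layer MPNN computes $f\mapsto S_Gf$ for every graph $G$ and every scalar signal $f$. This is Definition 2 of Vasileiou et al., with the MPNN understood to be the same for all graphs, as in their examples and proofs.

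We call $S=\alpha(D)+\beta(D)A\beta(D)$ *standard* if $\beta(d)\ne0$ for all $d\geq1$. Standard GSOs are aggregation GSOs of radius two. They include $A$, $L$ and $L_{\rm sym}$.

**Linear filters.** Fix a continuous nonpolynomial activation $\rho$, such as ReLU. Let $P_\lambda$ be the eigenprojections of $S_G$. A functional-calculus layer is
$$X\mapsto\rho\Big(\sum_\lambda P_\lambda X H(\lambda)^\top+\mathbf 1b^\top\Big),$$
where $H$ is continuous and matrix-valued. The class of $T$-layer networks of this form, of any width, is $\mathcal F_{\rm C}^T(S)$. Its subclass with polynomial responses of degree at most $K$ is $\mathcal F_K^T(S)$.

**Eigenbasis-invariant filters.** Write $S_G=V\Lambda V^\top$, with $V$ orthogonal and $\Lambda$ diagonal and sorted. An *eigenbasis-invariant filter* is a map
$$\Psi(S_G,X)=V\,\hat\psi(\Lambda,V^\top X)$$
whose value does not depend on the choice of $V$. Otherwise $\hat\psi$ is arbitrary. It may be nonlinear or discontinuous, and it may mix frequencies. The class $\mathcal F_{\rm E}^T(S)$ consists of the networks with $T$ layers of the form
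$$X\mapsto\phi\big(X,\Psi(S_G,\kappa(X))\big),$$
where $\phi$ and $\kappa$ are arbitrary maps applied row by row.

This formalizes Definition 1 of Vasileiou et al. The class contains $\mathcal F_{\rm C}^T(S)$ and the node-level filters of Lin et al. (2024). For $S=A$, it also contains all $T$-layer MPNNs. Positional encodings built from eigenvector entries are a separate mechanism and are not included. We omit the superscript $T$ when the depth is unrestricted.

## 3 Main statements

The proofs are in the appendices.

### 3.1 R1: Eigenbasis-Invariant Layers Add Only the Spectrum

For $K\in\mathbb N\cup\{\infty\}$, define the *degree-$K$ refinement* of a pair $G,G'$ as follows. Put $S=S_G\oplus S_{G'}$. Let $U_0^K$ be the partition space of the labels on $G\sqcup G'$. Let $U_{t+1}^K$ be the smallest partition space containing $S^jf$ for all $f\in U_t^K$ and all integers $0\le j\le K$. For $S=A$ and $K=1$, this is 1-WL.

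**Theorem 1 (Expressive power at every depth).** *Let $S$ be any GSO and let $T\ge1$.*

1. *For finite $K$, the class $\mathcal F_K^T(S)$ separates $G,G'$ if and only if the partition of $U_T^K$ is unbalanced. The same holds for $\mathcal F_{\rm C}^T(S)$ and $U_T^\infty$.*
2. *The class $\mathcal F_{\rm E}^T(S)$ separates $G,G'$ if and only if $\mathcal F_{\rm C}^T(S)$ separates them or $S_G$ and $S_{G'}$ have different spectra.*

Part 1 adapts the usual MPNN argument. Part 2 says that on cospectral graphs, nonlinear processing in the frequency domain does not save even one layer.

**Corollary 2.** *For an aggregation GSO $S$, the class $\mathcal F_{\rm C}(S)$ is no more expressive than 1-WL. It is as expressive as 1-WL if $S=A+cD$ with $c\neq-1$, or if $S$ is standard and the labels determine the degrees. In these cases, $\mathcal F_{\rm E}(S)$ separates exactly the pairs that are separated by 1-WL or by the spectrum of $S$.*

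**Some hypothesis on the GSO is needed.** Theorem 3 of Vasileiou et al. is worded as an equivalence for every aggregation GSO, while its lower bound is proved for $A$. The equivalence fails for both Laplacians. On the unlabeled graphs $C_4$ and $K_4$ we have $L\mathbf 1=L_{\rm sym}\mathbf 1=0$, so the refinement never splits a cell, although 1-WL separates these graphs.

### 3.2 R2: Quadratic Filters Halve the Depth

**Theorem 3 (Upper bound).** *Let $S$ be any GSO. If $\mathcal F_{\rm C}(S)$ separates two graphs of order at most $n$, then so does $\mathcal F_2^{\lceil n/2\rceil}(S)$. For a fixed label alphabet, one network separates all such pairs.*

### 3.3 R3: Neither Stronger Filters Nor Other GSOs Reduce the Depth Further

Call a pair of graphs *$T$-hard* for a family of GSOs if 1-WL separates it, but no eigenbasis-invariant network with fewer than $T$ layers does. Each layer may use its own GSO from the family.

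**Theorem 4 (Lower bound).**

1. *For every $n\ge40$, there is a pair of graphs of order $n$, with two labels, that is $(\lceil n/2\rceil-12)$-hard for the family of all aggregation GSOs.*
2. *For every $r\ge1$ and $n\ge2r+43$, there is a pair of connected unlabeled graphs of order $n$ that is $(\lceil n/2\rceil-r-13)$-hard for the aggregation GSOs of radius $r$.*
3. *For every $r\geq1$, $\Delta\ge22$ and $n\ge2r+4\Delta$, there is a pair of connected unlabeled graphs of order $n$ and maximum degree at most $\Delta$ that is $\big((\frac12-\frac6\Delta)n-r-2\Delta\big)$-hard for the aggregation GSOs of radius $r$.*

Together, these results determine the optimal depth.

**Corollary 5 (Optimal depth).** *Let $n\ge40$ and $S=A+cD$ with $c\ne-1$, for instance $S=A$. For each of the classes $\mathcal F_K(S)$ with $K\ge2$, $\mathcal F_{\rm C}(S)$ and $\mathcal F_{\rm E}(S)$, let $T(n)$ be the least depth at which it separates all pairs of order $n$ that 1-WL separates. Then*
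$$\lceil n/2\rceil-12\;\le\;T(n)\;\le\;\lceil n/2\rceil .$$
*The same holds for every standard GSO, including both Laplacians, if degrees are appended to the labels.*

**Why global filters stall.** Our graphs are built from two sheets over a cubic ladder, whose edges are split into short cycles and a perfect matching. Up to terms that carry no new information, signals that agree on the two sheets travel only along the cycles. Signals with opposite signs on the two sheets travel only along the matching. A filter therefore cannot carry new information beyond one cycle or one matching edge. Only a pointwise nonlinearity converts one kind of signal into the other, so each step along the ladder costs a layer.

## 4 Outlook

For worst-case separation, the filter classes considered here differ in two ways only. Passing from degree one to degree two halves the depth, and general eigenbasis-invariant layers can read the spectrum. A substantially smaller depth requires a mechanism outside this framework, such as positional encodings or features on pairs of nodes. We leave open the exact additive constant in Corollary 5, the exact leading constant for each fixed maximum degree, and the width and precision needed at optimal depth.

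## Appendix A: Expressivity at a given depth

The following criterion underlies both Theorem 1 and Theorem 4.

**Lemma 6.** *Let $G,G'$ have the same node set and the same input, and let $S_{G'}=QS_GQ^\top$ with $Q$ orthogonal. Suppose that there are subspaces*
$$U_0\subseteq W_0\subseteq U_1\subseteq\dots\subseteq W_{T-1}\subseteq U_T$$
*such that each $U_t$ is a partition space, $U_0$ contains the input columns, and each $W_t$ is $S_G$-invariant and fixed pointwise by $Q$. Then every eigenbasis-invariant network with at most $T$ layers computes identical node features on $G$ and $G'$. The layers may use different GSOs, provided each satisfies these hypotheses with the same subspaces.*

*Proof.* Suppose that after $t<T$ layers, both graphs carry the same features $X$, with columns in $U_t$. The columns of $Y=\kappa(X)$ then lie in $U_t\subseteq W_t$.

Let $R$ act as the identity on $W_t$ and as minus the identity on $W_t^\perp$. Since $S_G$ is symmetric, it commutes with $R$. Hence, if $V$ is an eigenbasis of $S_G$, so is $RV$, and
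$$\Psi(S_G,Y)=RV\hat\psi(\Lambda,V^\top RY)=R\,\Psi(S_G,Y).$$
So the columns of $\Psi(S_G,Y)$ lie in $W_t$. Since $QV$ is an eigenbasis of $S_{G'}$,
$$\Psi(S_{G'},Y)=QV\hat\psi(\Lambda,V^\top Q^\top Y)=Q\,\Psi(S_G,Y)=\Psi(S_G,Y).$$
Applying $\phi$ row by row gives identical features with columns in $U_{t+1}$. ∎

We also use the theorem of Leshno et al. (1993): for continuous nonpolynomial $\rho$, the functions $z\mapsto\rho(w^\top z+b)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^d$. On a finite set, they therefore span all functions. Consequently:

$(\ast)$ For every matrix $Z$, there are $\Theta,b$ such that the columns of $\rho(Z\Theta+\mathbf 1b^\top)$ span the smallest partition space containing the columns of $Z$.

The next proof needs only that the input columns span $U_0^K$. By $(\ast)$, one layer with a constant response achieves this for arbitrary real features on any finite set of graphs.

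*Proof of Theorem 1.* (1) Run the networks on $G\sqcup G'$ with $S=S_G\oplus S_{G'}$, and first let $K$ be finite. By induction, the columns of $X^{(t)}$ lie in $U_t^K$. If the partition of $U_T^K$ is balanced, the two pooled outputs are equal.

Conversely, suppose that the columns of $X^{(t)}$ span $U_t^K$. Applying $(\ast)$ to $[X^{(t)},SX^{(t)},\dots,S^KX^{(t)}]$ gives a layer of degree at most $K$ whose output columns span $U_{t+1}^K$. After $T$ such layers, every cell indicator is a linear combination of the output columns. An unbalanced cell thus forces different pooled outputs.

On the finite spectrum of $S$, every response agrees with a polynomial of degree less than $N=|V(G)|+|V(G')|$. Also, $U_t^\infty=U_t^N$ by the Cayley–Hamilton theorem. This gives the claim for $\mathcal F_{\rm C}^T(S)$.

(2) We have $\mathcal F_{\rm C}^T(S)\subseteq\mathcal F_{\rm E}^T(S)$. If the spectra differ, take $\kappa\equiv1$, and let $\hat\psi(\Lambda,Y)$ be $Y$ when $\Lambda$ lists the spectrum of $S_G$ and $0$ otherwise. Pass this output unchanged through the remaining layers. The pooled values are $|V(G)|$ and $0$.

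Now suppose that the spectra agree and that $\mathcal F_{\rm C}^T(S)$ does not separate the graphs. By (1), we may identify their node sets by a bijection that preserves the cells of $U_T^\infty$. Then $U_t^\infty=\{(f,f):f\in U_t\}$ for partition spaces $U_t$, for all $t\le T$.

For $t<T$ and $f\in U_t$, the vector $(S_G^jf,S_{G'}^jf)$ lies in $U_{t+1}^\infty$. Hence $S_G^jf=S_{G'}^jf\in U_{t+1}$ for all $j\geq0$. Let $W_t$ be the span of these vectors. Then $U_t\subseteq W_t\subseteq U_{t+1}$, and the two operators preserve $W_t$ and agree on it.

Their restrictions to $W_{T-1}^\perp$ are therefore symmetric and cospectral, hence orthogonally conjugate. Extend the conjugating map by the identity on $W_{T-1}$ to obtain $Q$, and apply Lemma 6. ∎

*Proof of Corollary 2.* Let $U_{\rm WL}$ be the partition space of the stable 1-WL partition of $G\sqcup G'$. Every MPNN layer maps features with columns in $U_{\rm WL}$ to features with columns in $U_{\rm WL}$. So every aggregation GSO preserves $U_{\rm WL}$, and $U:=\bigcup_tU_t^\infty\subseteq U_{\rm WL}$.

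The space $U$ is an $S$-invariant partition space. Let $S$ be standard, and suppose that $U$ contains the degree vector. Then $U$ is invariant under all functions of $D$. It is therefore invariant under $A=\beta(D)^+(S-\alpha(D))\beta(D)^+$, where $+$ denotes the pseudoinverse. Thus $U=U_{\rm WL}$.

The degree vector lies in $U$ if the labels determine it. It also does if $S=A+cD$ with $c\ne-1$, since $S\mathbf 1=(1+c)D\mathbf 1$. All claims now follow from Theorem 1. ∎

*Proof of Theorem 3.* Write $U_t=U_t^2$. If $U_t$ is $S$-invariant, the sequence is constant from then on. Suppose instead that $U_{t+1}$ is not invariant. Then neither is $U_t$, and
$$U_t\subsetneq U_t+SU_t\subseteq U_t+SU_t+S^2U_t\subseteq U_{t+1}.$$
If $\dim U_{t+1}=\dim U_t+1$, the last three spaces coincide. This gives $SU_{t+1}\subseteq U_{t+1}$, a contradiction. Hence $\dim U_{t+1}\ge\dim U_t+2$.

Let $T=\lceil n/2\rceil$, and suppose that the partition of $U_T$ is balanced. Every cell then meets $G$, so $\dim U_T\le n<2T+1$. Thus $U_T$ is invariant and contains every $U_t^\infty$. All these partitions are balanced, so $\mathcal F_{\rm C}(S)$ does not separate the pair. By Theorem 1, this proves the first claim.

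For the second claim, run one network for each of the finitely many pairs in parallel. ∎

## Appendix B: The structure of aggregation GSOs

To treat all aggregation GSOs at once, we need an algebraic description of them. Let $\chi_j$ be the coloring after $j$ rounds of 1-WL, *ignoring labels*.

**Lemma 7.** *Let $S$ be an aggregation GSO of radius $r$. For every graph $G$, the matrix $S_G$ lies in the algebra generated by $A$ and the diagonal matrices whose entries are functions of $\chi_{r+1}$.*

*Proof.* We use the standard unfolding of a graph into trees (Angluin, 1980). Let $\mathcal T_v$ be the tree of non-backtracking walks of length at most $r$ starting at $v$. Lift a signal $f$ to $\mathcal T_v$ by evaluating it at endpoints. By induction on $j$, the state after $j$ MPNN layers at a walk of length at most $r-j$ equals the state at its endpoint in $G$. The MPNN acts linearly on signals on $\mathcal T_v$, so
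$$(S_Gf)(v)=\sum_{w\in\mathcal T_v}\gamma(w)\,f(\operatorname{end}w),$$
where $\gamma(w)$ depends only on the isomorphism type of the rooted tree $\mathcal T_v$ with $w$ marked.

This type is determined by the sequence of $\chi_r$-colors along $w$. Indeed, given walks $w,w'$ with equal sequences, match their trees level by level, so that matched walks of length $i$ end in the same $\chi_{r-i}$-color. For $i<r$, the two endpoints have equal multisets of neighboring $\chi_{r-i-1}$-colors. Their predecessors, if any, agree in this color. So the children can be matched, and the next prefixes of $w$ and $w'$ can be matched to each other.

Hence $S_G$ is a linear combination of the matrices $N(c_0,\dots,c_j)$ that count non-backtracking walks with a given color sequence. Let $\mathbf 1_c$ indicate the $\chi_r$-color $c$, and put $D_c=\operatorname{diag}(\mathbf 1_c)$. Then $N(c_0)=D_{c_0}$ and $N(c_0,c_1)=D_{c_0}AD_{c_1}$. For $j\ge1$, subtracting the walks that backtrack in their last step gives
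$$N(c_0,\dots,c_{j+1})=\Big[N(c_0,\dots,c_j)A-N(c_0,\dots,c_{j-1})\big(\operatorname{diag}(A\mathbf 1_{c_j})-\varepsilon\,\mathrm{Id}\big)\Big]D_{c_{j+1}}.$$
Here $\varepsilon=1$ if $j\ge2$ and $c_{j-2}=c_j$, and $\varepsilon=0$ otherwise. Since $A\mathbf 1_{c_j}$ is a function of $\chi_{r+1}$, the claim follows by induction. ∎

## Appendix C: The lower bound

Fix a multiple $k\ge20$ of four. Put $s=k/2-7$, which is odd and at least $3$, and put $h=2s+5=k-9$.

### C.1 A slowly refining ladder

The ladder has node set $I=Z_0\cup\dots\cup Z_{s+2}\cup\{a,b,a',b'\}$. Here $Z_j=Z_j^+\cup Z_j^-$, with
$$Z_j^\pm=\{u_j^\pm,v_j^\pm\}\quad(j=0,1),\qquad Z_j^\pm=\{u_j^\pm\}\quad(2\le j\le s+2).$$
Thus $|I|=2s+14=k$. We identify graphs on $I$ with their adjacency matrices.

The perfect matching $M$ has the edges $u_j^\pm u_{j+1}^\pm$ for even $j\le s+1$, the edges $v_0^\pm v_1^\pm$, and the edges $aa'$ and $bb'$. The two signs in an edge are equal.

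The 2-regular graph $C$ consists of the following cycles, arranged in groups.

| Group | Cycles |
|---|---|
| $0$ | $(u_0^+,v_0^+,v_0^-,u_0^-)$ |
| $1$ | $(u_1^+,v_1^+,u_2^+)$ and $(u_1^-,v_1^-,u_2^-)$ |
| $(j+1)/2$, for odd $j$ with $3\le j\le s-2$ | $(u_j^+,u_{j+1}^+,u_{j+1}^-,u_j^-)$ |
| $(s+1)/2$ | $(u_s^+,a,u_s^-,u_{s+1}^-,b,u_{s+1}^+)$ |
| $(s+3)/2$ | $(a',b',u_{s+2}^-,u_{s+2}^+)$ |

Let $I_0$ and $I_1$ be the unions of the even and the odd groups. Edges of $C$ stay within these two sets. Edges of $M$ join them, so both have size $k/2$. Let $B$ be the complete bipartite graph between $I_0$ and $I_1$.

Let $\tau$ be the permutation matrix that exchanges $v_0^+$ and $v_0^-$, and put $C'=\tau C\tau$. The graphs $C$ and $C'$ differ only inside $Z_0$. The set $Z_0^+$ spans an edge in $C$ but not in $C'$.

Define successively finer partitions $\pi_0,\dots,\pi_h$ of $I$.

- For $0\le t\le s$, the cells of $\pi_t$ are $Z_0,\dots,Z_t$ and the remainders of $I_0$ and $I_1$.
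- The partition $\pi_{s+1}$ splits the remainder $\{a,b\}\cup Z_{s+1}$ into $\{a\}$, $\{b\}$ and $Z_{s+1}$.
- The partition $\pi_{s+2}$ splits the other remainder into $\{a'\}$, $\{b'\}$ and $Z_{s+2}$.
- For $j=s+2,s+1,\dots,0$, the partition $\pi_{h-j}$ splits $Z_j$ into $Z_j^+$ and $Z_j^-$.

In particular, $Z_0$ is a cell of $\pi_t$ for every $t<h$.

**Lemma 8.**

1. *The partition $\pi_t$ is equitable for $C$ if $t$ is even, and for $M$ if $t$ is odd.*
2. *For $t<h$, the $\pi_{t+1}$-cell of a node is determined by its $\pi_t$-cell and its numbers of $(C+M)$-neighbors in the cells of $\pi_t$.*

*Proof.* (1) Let $t$ be odd. For each even $j$, the matched sets $Z_j$ and $Z_{j+1}$ are both inside remainders, both cells, or both split by sign. The nodes $a,b,a',b'$ are all inside remainders or all singletons. So $M$ maps every cell onto a cell.

Let $t$ be even. Each remainder is then a union of cycles, and every other cell lies within one group. A group outside the remainders is partitioned in one of the following ways:

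- group $0$ as a single cell;
- the two triangles into $Z_1,Z_2$, or into $Z_1^\pm,Z_2^\pm$;
- a middle square into $Z_j,Z_{j+1}$;
- the hexagon into $\{a\},Z_s,Z_{s+1},\{b\}$;
- a group into singletons.

Each of these partitions is equitable for the cycles concerned.

(2) For $t<s$, the set $Z_{t+1}$ consists of the remainder nodes with a neighbor in $Z_t$. Next, the node $a$, the nodes of $Z_{s+1}$, and the node $b$ have $2$, $1$ and $0$ neighbors in $Z_s$, respectively. Their partners under $M$ give $\pi_{s+2}$. Then $u_{s+2}^+$ is adjacent to $a'$, while $u_{s+2}^-$ is not. Finally, for $j\le s+1$, the set $Z_j^+$ consists of the nodes of $Z_j$ with a neighbor in $Z_{j+1}^+$. ∎

### C.2 The graphs

A *block* is the graph on $\{1,2\}\times I$ with adjacency matrix
$$A_0=\begin{pmatrix}C+M&C+B-M\\ C+B-M&C+M\end{pmatrix}.$$
The graphs $C$, $M$ and $B-M$ are edge-disjoint, so a block is simple and $(k/2+4)$-regular. It is connected, because $B-M$ is connected and $C$ occurs both within and between the sheets. For $f\in\mathbb R^I$,
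$$A_0\binom ff=\binom{(2C+B)f}{(2C+B)f},\qquad A_0\binom f{-f}=\binom{(2M-B)f}{-(2M-B)f}.\tag{1}$$

Take $m\geq1$ blocks in a row. For each $i<m$, *link* blocks $i$ and $i+1$ by adding

- all edges between $\{1,2\}\times Z_0^+$ in block $i$ and $\{1\}\times Z_0$ in block $i+1$;
- all edges between $\{1,2\}\times Z_0^-$ in block $i$ and $\{2\}\times Z_0$ in block $i+1$.

Complete the graph $G$ with *extra nodes* in one of two ways.

- **Labeled version.** The extra nodes are isolated, and their number is arbitrary. The set $\{1\}\times Z_0$ in block $1$ receives one label, and all other nodes receive a second label.
- **Unlabeled version.** The extra nodes form two paths, the *tails*. Tail $1$ has $r+1$ nodes, and tail $2$ has at least $r+2$ nodes. The first node of tail $\sigma$ is joined to all of $\{\sigma\}\times Z_0$ in block $1$.

The graph $G'$ is obtained by replacing $C$ with $C'$ in the last block. Both graphs have maximum degree at most $k/2+12$, and the unlabeled versions are connected. Write $A,A'$ for their adjacency matrices.

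**Lemma 9.** *In both versions, 1-WL separates $G$ and $G'$.*

*Proof.* Call a node set *recognized* if its two copies together form a union of stable cells of $G\sqcup G'$. Recognized sets are closed under Boolean operations. Suppose that $Y$ is recognized and that each node has the same number of neighbors in $Y$ in both graphs. Then the level sets of this number are recognized. The second condition holds whenever $Y$ contains all or none of each set $\{\sigma\}\times Z_0$ of the last block. Until the final step, we count neighbors only in such sets.

Let $P_i$ denote $\{1\}\times Z_0$ in block $i$. The set of extra nodes is recognized, since their degrees are at most $5$ and all other degrees are at least $14$. In the labeled version, $P_1$ is recognized by its label.

In the unlabeled version, the two first tail nodes form a recognized set, since only they have neighbors in a block. Moving along the tails, so do the two $j$-th nodes, for each $j\le r+1$. The next step recognizes node $r+2$ of tail $2$ alone. Moving back recognizes each first node separately, and hence $P_1$.

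Now suppose that $P_i$, the set of extra nodes, and all blocks before block $i$ are recognized. Among the nodes of blocks $i,\dots,m$, those with at least three neighbors in $P_i$ form exactly the set $\{2\}\times I_1$ of block $i$. The number of neighbors in this set is

- $k/2-1$ on $\{1\}\times I_0$,
- $1$ on $\{2\}\times I_0$,
- $2$ on $\{1,2\}\times I_1$,
- $0$ outside block $i$.

Moreover, $\{2\}\times Z_0$ consists of the nodes of $\{2\}\times I_0$ with a neighbor in $P_i$. Thus all sets $\{\sigma\}\times Y$ with $Y\in\pi_0$ are recognized in block $i$.

Each sheet induces $C+M$ or $C'+M$. By Lemma 8(2) and induction on $t$, all sets $\{\sigma\}\times Y$ with $Y\in\pi_h$ are recognized in block $i$. If $i<m$, then $P_{i+1}$ is recognized as the set of neighbors of $\{1,2\}\times Z_0^+$ in later blocks.

It follows that $\{1\}\times Z_0^+$ is recognized in the last block. If the stable partition were balanced, this set would span equally many edges in both graphs. But it spans one edge in $G$ and none in $G'$. ∎

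### C.3 Indistinguishability

Let $\Pi$ be the collection of the sets $\{1,2\}\times Y$, for $Y\in\pi_0$, in all blocks. Call a diagonal matrix *coarse* if its diagonal is constant on each set in $\Pi$.

**Lemma 10.** *Let $S$ be an aggregation GSO, of any radius in the labeled version and of radius $r$ in the unlabeled version. There are coarse matrices $D_1,\dots,D_\ell$ and a noncommutative polynomial $p$ such that*
$$S_G=p(A,D_1,\dots,D_\ell),\qquad S_{G'}=p(A',D_1,\dots,D_\ell).$$

*Proof.* An MPNN acts separately on components, so $S_{G\sqcup G'}=S_G\oplus S_{G'}$. Write $r$ for the radius of $S$ in either version. By Lemma 7, applied to $G\sqcup G'$, it suffices to show that for $j=r+1$:

- (a) $\chi_j$ is constant on the union of the two copies of each set in $\Pi$;
- (b) $\chi_j$ agrees on the two copies of each extra node.

Without the extra nodes, $\Pi$ is equitable, with the same neighbor counts in both graphs. Within a block, this follows from (1), because $\pi_0$ is equitable for $B$, $C$ and $C'$, with equal counts for $C$ and $C'$. A link gives every node of $\{1,2\}\times Z_0$ four neighbors in the corresponding set of the adjacent block. This proves (a) and (b) for all $j$ in the labeled version.

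In the unlabeled version, we prove (a) and (b) by induction on $j\le r+1$, together with:

- (c) for $i\le r+1-j$, the $i$-th nodes of all four tails have the same $\chi_j$-color.

The case $j=0$ is trivial. Let $j\le r$. By (c), the first tail nodes have equal $\chi_j$-colors, so (a) passes to $j+1$. Extra nodes have the same neighbors in both graphs, so (b) does too. For $i\le r-j$, each $i$-th tail node has a successor, and the four successors have equal $\chi_j$-colors. Its other neighbors are its predecessor or four nodes of a fixed set in $\Pi$. Hence (c) passes to $j+1$. ∎

**Proposition 11.** *The pair $G,G'$ is $(mh+1)$-hard for the GSOs of Lemma 10.*

*Proof.* By Lemma 9, it suffices to verify the hypotheses of Lemma 6 with $T=mh$.

*The conjugating map.* On the last block, let $Q$ send $(f,f)$ to $(\tau f,\tau f)$ and fix $(f,-f)$. Elsewhere, let $Q$ be the identity. This map is orthogonal.

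Since $\tau B\tau=B$, equation (1) shows that $Q$ conjugates the last block of $G$ to that of $G'$. Every other node's neighborhood in the last block is empty or one of the sets $\{\sigma\}\times Z_0$, and $Q$ fixes their indicators. Hence $A'=QAQ^\top$. Since $\tau$ acts inside $Z_0$, the map $Q$ also commutes with all coarse matrices. Lemma 10 now gives $S_{G'}=QS_GQ^\top$.

*The subspaces.* Let $F_j$ be the partition space of $\pi_j$, and put
$$F_j^+=\{(f,f):f\in F_j\},\qquad F_j^-=\{(f,-f):f\in F_j\}.$$
For $0\le t<mh$, write $t=(i-1)h+j$ with $1\le i\le m$ and $0\le j<h$. Let $e$ and $o$ be the even and the odd member of $\{j,j+1\}$. Define $U_t$ and $W_t$ as direct sums:

| | Extra nodes and blocks before $i$ | Block $i$ | Each block after $i$ |
|---|---|---|---|
| $U_t$ | all vectors | $F_j^+\oplus F_j^-$ | $F_0^+$ |
| $W_t$ | all vectors | $F_e^+\oplus F_o^-$ | $F_0^+$ |

Let $U_{mh}$ be the whole space. Since $F_j^+\oplus F_j^-=F_j\times F_j$, each $U_t$ is a partition space. The input columns lie in $U_0$, and $U_t\subseteq W_t\subseteq U_{t+1}$.

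Since $h$ is odd, we have $e<h$. Thus every vector of $F_e$ is constant on $Z_0$, and $Q$ fixes $W_t$ pointwise.

*Invariance.* Coarse matrices preserve $W_t$, because each $F_j$ is closed under entrywise multiplication by vectors of $F_0$. To show that $A$ preserves $W_t$, split its edges into three kinds.

1. *Edges within a block.* The image of $B$ lies in $F_0$. By (1) and Lemma 8(1), the matrix $A_0$ preserves $F_e^+$, $F_o^-$ and $F_0^+$.
2. *Edges at extra nodes, and links from a block before $i$ to its successor.* Their contribution vanishes after block $i$. On block $i$, it is a combination of the indicators of $\{1\}\times Z_0$ and $\{2\}\times Z_0$, which lie in $F_0^+\oplus F_0^-$.
3. *The link from a block $i'\ge i$ to its successor.* A vector of $W_t$ has equal sums on $\{1,2\}\times Z_0^+$ and $\{1,2\}\times Z_0^-$ in block $i'$. Indeed, its antisymmetric part cancels between the sheets, and its symmetric part is constant on $Z_0$. It also has equal sums on $\{1\}\times Z_0$ and $\{2\}\times Z_0$ in block $i'+1$. On each of the two blocks, the contribution of the link is therefore a multiple of the indicator of $\{1,2\}\times Z_0$, which lies in $F_0^+$.

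So $W_t$ is $A$-invariant, and by Lemma 10 it is $S_G$-invariant. Neither $Q$ nor the subspaces depend on $S$, so Lemma 6 applies even when the layers use different GSOs. ∎

*Proof of Theorem 4.* In each case, apply Proposition 11 and use extra nodes to reach order exactly $n$.

(1) Take the labeled version with $m=1$ and $k=4\lfloor n/8\rfloor\geq20$. Then $h+1=k-8\ge\lceil n/2\rceil-12$.

(2) Take the unlabeled version with $m=1$ and $k=4\lfloor(n-2r-3)/8\rfloor\geq20$. At least $2r+3$ nodes remain for the tails. The integer $h+1=k-8$ is at least $n/2-r-13$.

(3) Take the unlabeled version with
$$k=4\lfloor(\Delta-12)/2\rfloor\geq20,\qquad m=\lfloor(n-2r-3)/(2k)\rfloor.$$
We have $2\Delta-26\le k\le2\Delta-24$. Hence $m\ge1$, the maximum degree is at most $k/2+12\le\Delta$, and $9/(2k)\le6/\Delta$. Therefore
$$mh+1\ge\Big(\frac{n-2r-3}{2k}-1\Big)(k-9)+1\ge\Big(\frac12-\frac6\Delta\Big)n-r-2\Delta.\qquad∎$$

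*Proof of Corollary 5.* The upper bound follows from Corollary 2 and Theorem 3. The lower bound is Theorem 4(1). It persists when degrees are appended to the labels, because $G$ and $G'$ have the same degree vector and this vector lies in $U_0$. ∎
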